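# The High-Probability Regret Frontier for Soft Inducement of No-Regret Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a bandit learner can gain from being started near a target action. Yorulmaz, Velicheti, Bastopcu and Başar proved that such a start improves the high-probability regret bound of EXP3.P by a constant factor, and with it the rate at which a mediator steers the players. We characterize, up to absolute constants, every vector of per-action regret bounds that can hold with probability $1-\delta$ against adaptive opponents. The answer differs from the known frontier for expected regret by a factor equal to $\ln(1/\delta)$ plus a Shannon entropy. When the target is strongly favored over many alternatives, we also find the exact leading constant, $1/8$. As a consequence, the term $\sqrt{\ln(K/\delta)}$ can be removed from the warm-start bound. Soft inducement then improves the directness gap by a polynomial factor in the horizon, and the players remain no-regret.

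## I. Introduction

A mediator who wants learning agents to adopt an action profile can pay them during play. She can also influence where they begin. The second instrument costs nothing per round, but a player who leans toward a suggested action must still be protected when the suggestion is wrong. We determine the price of this protection.

Yorulmaz et al. [1] place a one-shot information design phase before a repeated Bayesian game. This phase sets the initial weights of EXP3.P [4]. Suppose there are $K$ actions and $T$ rounds, and the best action in hindsight has initial weight $\pi^*$. With the learning rate tuned to $\pi^*$, their main theorem [1, Thm. 5] bounds the regret, to leading order and with probability $1-\delta$, by
$$\sqrt{KT}\Big(4\sqrt{\ln(1/\pi^*)}+2\sqrt{\ln(K/\delta)}\Big).\tag{1}$$
Dividing by $\kappa T$, where $\kappa$ is the margin by which payments make the target dominant, gives their rate for the directness gap [1, Thm. 6]. The second term of (1) does not depend on the start, so the gain is at most a constant factor.

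We replace EXP3.P by another learner with the same feedback and prove three results.

1. **The frontier (Theorems 1 and 3).** Let $B_i$ be the regret allowed against action $i$, and let the target, action 1, have the smallest allowance. Up to multiplying $B$ by an absolute constant, these bounds can hold together with probability $1-\delta$ if and only if
$$B_1\ \ge\ \Big(\sum_{j}\frac{T}{B_j}\Big)\Big(\ln\frac1\delta+H(w)\Big),\qquad w_j\propto\frac1{B_j}.\tag{2}$$
Here $j$ ranges over the other actions with $B_j<T$, and $H$ is the Shannon entropy. This holds for all $K$, $T$ and $\delta\le1/4$.

2. **The exact constant (Theorem 3).** If $\max_jw_j\to0$ and $B_1\ll B_j\ll T$, the least possible $B_1$ is $1/8+o(1)$ times the right side of (2).

3. **Steering (Corollary 1 and Theorem 4).** Against the favored action, (1) improves to $24\sqrt{KT(1-\pi^*)}$. If $1-\pi^*=T^{-\alpha}$ with $0<\alpha<1$, the directness gap bound improves from order $T^{-1/2}$ to order $T^{-(1+\alpha)/2}$.

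The closest work on unequal regret bounds is that of Lattimore [5]. He identified the frontier for *expected* regret in stochastic bandits, which is essentially (2) without its second factor. He also treated one favored action in adversarial bandits, in expectation and up to a logarithm. For *equal* allowances, Gerchinovitz and Lattimore [6] showed that the factor $\ln(1/\delta)$ is necessary. Bacchiocchi, Cesari and Colomboni [7] recently showed that $\ln K$ is necessary against adaptive opponents. The resulting rate $\sqrt{KT\ln(K/\delta)}$ is the symmetric point of (2). Related trade-offs are known under full information [8] and for fully mixed baselines [9]. The steering results of [2], [3] design payments for a given regret bound, whereas we improve the bound itself. Table I compares the guarantees.

Our algorithm builds on the Tsallis regularizer [10], [11], logarithmic loss estimates [10], implicit exploration [12], and increasing learning rates that cancel error terms [13]. Lemma 1 adapts the argument of [5]. Two further ingredients are needed for (2). One is an environment in which the realized regret against the target equals a weighted sum of posterior log-odds. The other is a way of charging the confidence cost of the target to the other actions only.

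**Table I.** Guarantees with one favored action, up to constants. Here $b\le\sqrt{KT\ln(K/\delta)}$.

| Result | Type | Against the target | Against other actions |
|---|---|---|---|
| Cold start [4], [7] | high probability | $\sqrt{KT\ln(K/\delta)}$ | the same |
| Warm start [1] | high probability | $\sqrt{KT\ln(K/\delta)}$ or more | at least as large |
| Biased Exp3 [5] | expectation | $b$ | $KT/b$, up to logarithms |
| This paper | high probability | $b$ | $\min\{T,\,KT\ln(K/\delta)/b\}$, optimal |

## II. Problem Formulation

We use the protocol of [1], allowing $n$ players with $K\ge2$ actions each. The mediator commits to a public signaling policy with signal set $\mathcal S$, and to payments. A prior phase fixes each player's initial mixed action for each signal. In every round a state and a signal are drawn, and the players choose actions independently. Each player then observes its own reward, which includes the payment and is scaled to $[0,1]$. Each player runs a separate learner for each signal.

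We label every player's target action by 1. The *directness gap* $\mathrm{gap}(T)$ is the fraction of the $T$ rounds in which some player does not play its target.

A single learner thus faces an adaptive environment. In round $t$ the environment chooses $g^t\in[0,1]^K$, possibly at random and as a function of the past. Without seeing $g^t$, the learner draws $A^t$ and observes $g^t_{A^t}$. The learner's *record* is its sequence of actions and observed rewards.

**Definition 1.** The regret against action $i$ is $R_i(\tau)=\sum_{t\le\tau}(g^t_i-g^t_{A^t})$. A vector $B\in(0,\infty)^K$ is *attainable* if some learner satisfies, in every adaptive environment,
$$\mathbb P\big(R_i(T)\le B_i\text{ for all }i\big)\ge1-\delta .$$

Throughout, $0<\delta\le1/4$. The guarantee automatically holds for all $\tau\le T$ at once, because the environment can make all rewards equal after the first violation.

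**Definition 2.** For a nonempty set $J\subseteq\{2,\dots,K\}$, put
$$\sigma=\sum_{j\in J}\frac T{B_j},\qquad w_j=\frac{T}{\sigma B_j},\qquad h_j=\ln\frac1{\delta w_j},\qquad h=\sum_{j\in J}w_jh_j .$$
Thus $h=\ln(1/\delta)+H(w)$. Define $\Phi(B)=\sigma h$ for the choice $J=\{j\ge2:B_j<T\}$, and $\Phi(B)=0$ if this set is empty.

By Gibbs' inequality, $\Phi(B)$ is the minimum of $T\sum_{j\in J}B_j^{-1}\ln(1/\delta_j)$ over positive $\delta_j$ with sum at most $\delta$. Hence $\Phi$ is nonincreasing in each coordinate.

We will use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $1/\delta'$ with probability at most $\delta'$. One consequence is the following. Let $X^t\in[0,1]$ be adapted, with conditional means $\mathbb E_tX^t$, and let $0<\epsilon\le1$. Since $e^{\epsilon X^t}\le1+(\epsilon+\epsilon^2)X^t$, with probability at least $1-\delta'$,
$$\sum_{t\le\tau}X^t\le(1+\epsilon)\sum_{t\le\tau}\mathbb E_tX^t+\frac{\ln(1/\delta')}{\epsilon}\quad\text{for all }\tau.\tag{3}$$

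## III. Limits on Favoring the Target Action

Fix an attainable vector $B$ and a learner that attains it. Fix a nonempty $J\subseteq\{2,\dots,K\}$ and $C>0$ such that $\theta_j:=CB_j/T\le1/10$ for all $j\in J$. Put
$$\Delta_j=\tfrac12\tanh(\theta_j/4)\in[\theta_j/9,\ \theta_j/8],\qquad U=\sum_{j\in J}\frac1{\theta_j}=\frac\sigma C .$$
Then $w_j=1/(\theta_jU)$ and $(\frac12+\Delta_j)/(\frac12-\Delta_j)=e^{\theta_j/2}$.

In the environments below, every action outside $J$ pays exactly $1/2$. In particular, $R_1$ is a function of the record. Let $N_j(\tau)$ count the plays of $j$ up to time $\tau$. We first bound $U$.

**Lemma 1.** If $C=10^4$ and $B_j\ge\max\{B_1,\sqrt T\}$ for all $j\in J$, then $U\le3B_1$.

*Proof.* Under $\mathbb P_0$, each $j\in J$ pays independent Bernoulli rewards with mean $\frac12-\Delta_j$. Under $\mathbb P_j$, the mean of action $j$ alone is changed to $\frac12+\Delta_j$. Note that $\Delta_jT\ge100B_j$.

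Let $\tau$ be the first time that $R_1>B_1$, or $T$ if there is none. Optional stopping gives
$$\sum_{j\in J}\Delta_j\mathbb E_0N_j(\tau)=\mathbb E_0R_1(\tau)\le B_1+\tfrac12 .$$
So some $j$ satisfies $\Delta_j\mathbb E_0N_j(\tau)\le w_j(B_1+\frac12)$. Each play of $j$ contributes $\theta_j\Delta_j$ to the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_j$. For the record stopped at $\tau$, this relative entropy is therefore at most $(B_1+\frac12)/U$.

Let $E$ be the event that $R_1$ never exceeds $B_1$ and $N_j(T)\le T/2$. It is determined by the stopped record. By attainability and Markov's inequality,
$$\mathbb P_0(E)\ge1-\delta-\frac{2B_1+1}{\Delta_jT}\ge0.72 .$$
Under $\mathbb P_j$, the regret $R_j(T)$ is at least $\Delta_j(T-N_j(T))$ plus a centered martingale of variance at most $T/2$. On $E$ the first term is at least $50B_j$. Since $B_j\ge\sqrt T$, Chebyshev's inequality gives $\mathbb P_j(E)\le\delta+0.01\le0.26$.

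Pinsker's inequality now yields $(B_1+\frac12)/U\ge2(0.46)^2>0.4$. As $U\ge10$, the claim follows. ∎

The next lemma produces the entropy. Its environment makes each action good with a small probability, and withdraws any action that begins to look good to the learner.

**Lemma 2.** Let $0<\epsilon\le1/2$ and $c=\ln(24/\epsilon)$. Suppose that, for all $j\in J$,
$$\sum_{k\in J}\frac1{\epsilon^2\Delta_k^2T}\le\frac18,\qquad B_1+cU\le\frac\epsilon2\Delta_jT,\qquad B_j+cU\le\Big(1-\frac{3\epsilon}2\Big)\Delta_jT.\tag{4}$$
Then $B_1\ge U\big((1-\epsilon)h-c-1\big)$.

*Proof.* **The environment.** Draw independent signs $\xi_j\in\{+1,-1\}$ for $j\in J$, each with odds $o_0=\epsilon/8$ in favor of $+1$. Let $Z_j$ be the running sum of $g^t_j-\frac12$ over the rounds in which $j$ was played, and put
$$o_j=o_0e^{\theta_jZ_j}.$$
Action $j$ is *live* until $o_j\ge1$, and *retired* from then on. A live action pays a fresh Bernoulli reward of mean $\frac12+\xi_j\Delta_j$ in every round. A retired action pays $1/2$.

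Retirement depends only on the record. By Bayes' rule, the signs are independent given the record, and $o_j$ is the posterior odds of $\xi_j=+1$. Given the record and the signs, the unobserved rewards of a live action are still independent Bernoulli variables of mean $\frac12+\xi_j\Delta_j$.

From now on all quantities are taken at time $T$. One observation multiplies $o_j$ by at most $e^{\theta_j/2}$, so $o_j\le e$. Hence
$$Z_j\le\frac c{\theta_j},\qquad R_1(T)=-\sum_{j\in J}Z_j=U\sum_{j\in J}w_j\ln\frac{o_0}{o_j}.\tag{5}$$

**A typical record.** Consider three properties of the record.

(i) The conditional probability that some $R_i(T)$ exceeds $B_i$ is at most $2\delta$. By Markov's inequality, this fails with probability at most $1/2$.

(ii) The retired actions satisfy $\sum w_jh_j\le\epsilon h$. The posterior probability $o_j/(1+o_j)$ is a martingale, so $j$ retires with probability at most $2o_0=\epsilon/4$. Thus (ii) fails with probability at most $1/4$.

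(iii) Every live $j$ has $|Z_j|\ge\Delta_jN_j-\epsilon\Delta_jT/2$. Given the signs, subtracting $\xi_j\Delta_j$ from $Z_j$ for each live play of $j$ leaves a centered martingale of variance at most $T/4$. By Chebyshev's inequality and (4), (iii) fails with probability at most $1/8$.

Some record of positive probability has all three properties. Fix one. Since $R_1(T)$ is a function of the record, (i) gives $R_1(T)\le B_1$. Then (5) gives $|Z_j|\le B_1+cU$ for every $j$. By (iii) and (4), every live action has $N_j\le\epsilon T$.

**The live actions have small total odds.** Let $O$ be the sum of $o_j$ over live actions. Given the record, some live action has sign $+1$ with probability
$$1-\prod_{j\text{ live}}(1+o_j)^{-1}\ge\frac O{1+O}.$$
Condition also on such signs, and let $j$ be the first live action with sign $+1$. We have
$$R_j(T)=\sum_{t:A^t\ne j}\big(g^t_j-\tfrac12\big)-\sum_{k\in J\setminus\{j\}}Z_k .$$
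The first sum has mean at least $(1-\epsilon)\Delta_jT$ and variance at most $T/4$. It therefore exceeds $(1-3\epsilon/2)\Delta_jT$ with probability at least $7/8$. The second sum is at most $cU$, so in that case $R_j(T)>B_j$ by (4).

Property (i) now gives $\frac78\cdot\frac O{1+O}\le2\delta$. Since $\delta\le1/4$, it follows that $O\le6\delta$.

**Conclusion.** For live $j$, apply $\ln y\le y-1$ with $y=o_j/(6\delta w_j)$:
$$\ln\frac{o_0}{o_j}\ge h_j+\ln\frac{eo_0}6-\frac{o_j}{6\delta w_j}\ge h_j-c-\frac{o_j}{6\delta w_j}.$$
For retired $j$ we have $\ln(o_0/o_j)\ge-c$. Substituting into (5) and using (ii),
$$B_1\ge R_1(T)\ge U\Big((1-\epsilon)h-c-\frac O{6\delta}\Big)\ge U\big((1-\epsilon)h-c-1\big).\qquad∎$$

Combining the lemmas gives the necessity of (2). We make no attempt to optimize the constant here.

**Theorem 1.** If $B$ is attainable and $B_1=\min_iB_i$, then $\Phi(10^{10}B)\le4B_1$.

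*Proof.* First, $B_j\ge1$ for all $j\ge2$. Otherwise two actions have allowances below 1, and one of them is played in the first round with probability at most $1/2$. Give that action reward 1 in the first round, and set all other rewards to 0. This contradicts attainability. So if $T\le10^{10}$, then $\Phi(10^{10}B)=0$ and we are done.

Let $T>10^{10}$. Put $\tilde B_1=B_1$ and $\tilde B_j=\max\{B_j,\sqrt T\}$ for $j\ge2$. This vector is attainable. We apply the lemmas to it, with $C=10^4$ and $J=\{j\ge2:10^5\tilde B_j<T\}$. If $J$ is empty, then $\tilde B=B$ and the claim is trivial.

Otherwise Lemma 1 gives $U\le3B_1$. Take $\epsilon=1/2$, so that $c<4$. The conditions (4) hold because
$$\sum_{k\in J}\frac4{\Delta_k^2T}\le\frac{324\,U}{CB_1}<\frac18,\qquad \tilde B_j+4U\le13\tilde B_j\le\frac{\Delta_jT}4 .$$
Lemma 2 gives $Uh/2\le B_1+5U\le16B_1$. Therefore $\Phi(10^5\tilde B)=Uh/10\le4B_1$.

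If $\tilde B\ne B$, then some $j\in J$ has $\tilde B_j=\sqrt T$, so $B_1\ge U/3\ge\sqrt T/(3C)$. Thus $\tilde B\le3CB\le10^5B$ in either case. Monotonicity of $\Phi$ completes the proof. ∎

## IV. An Optimal Warm-Start Framework

For a probability vector $p$, a score vector $S\in\mathbb R^K$ and $\lambda>0$, define
$$F(p)=\sum_{k=1}^K\sqrt{p_k}-p_1,\qquad \Psi_\lambda(S)=\min_p\{\langle p,S\rangle-\lambda F(p)\}.$$
The minimizer is unique and has full support. It is characterized by $S-\lambda\nabla F(p)$ being a constant vector. Let $Q(p)=\sum_{k\ge2}\sqrt{p_k}$. Since $0\le\sqrt{p_1}-p_1\le(1-p_1)/2$,
$$Q(p)\le F(p)\le\tfrac32Q(p).\tag{6}$$
We use the decreasing weights
$$\lambda_t=16\sqrt T-\frac{4(t-1)}{\sqrt T}\ \ge\ 12\sqrt T,\qquad 1\le t\le T .$$

---

**Algorithm 1: Warm-started learner**

**Input:** horizon $T$, a full-support distribution $\pi$, and parameters $\beta_1\in(0,1]$ and $\beta_j\ge1/T$ for $j\ge2$.

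Set $S^1=\lambda_1\nabla F(\pi)$, so that the first mixed action is $\pi$. For $t=1,\dots,T$:

1. Let $p=p^t$ attain $\Psi_{\lambda_t}(S^t)$. Draw $A=A^t\sim p$ and observe the loss $Y=Y^t=1-g^t_A$.
2. For $j\ge2$ let $x_j=\beta_j/p_j$. Set $m_j=\dfrac1{x_j}-\dfrac1{e^{x_j}-1}$ if $x_j\le8$, and $m_j=0$ otherwise. Set $m_1=0$.
3. Form the loss estimates
$$\hat\ell^t_1=\mathbf 1\{A=1\}\frac{(1+\beta_1)Y}{p_1+\beta_1},\qquad \hat\ell^t_j=m_j+\frac{\mathbf 1\{A=j\}}{\beta_j}\ln\big(1+x_j(Y-m_j)\big)\quad(j\ge2).$$
4. Update $S^{t+1}_k=S^t_k+\hat\ell^t_k+3\beta_1\mathbf 1\{k\ge2\}$ for all $k$.

---

The estimate for the target becomes exact as $p_1\to1$, so its bias costs only $\beta_1(1-p_1)$ per round. The extra term in Step 4 passes this cost to the other actions. This allows $\beta_1$ to be much larger than the remaining $\beta_j$.

In the next two lemmas we fix a round and drop $t$. We write $\ell_k=1-g_k$, and $\mathbb E$ averages over $A\sim p$ only.

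**Lemma 3.** The estimates are well defined, $0\le m_k\le1/2$, and the following hold.

(a) $\mathbb E\exp(\beta_k(\hat\ell_k-\ell_k))\le1$ for every $k$.

(b) The quantity $\zeta=Y-\langle p,\hat\ell\rangle-m_A+\langle p,m\rangle$ lies in $[0,1]$, and
$$\mathbb E\zeta\le\beta_1(1-p_1)+\tfrac18\sum_{j\ge2}\beta_j .$$

(c) $|\hat\ell_A|\le1/p_A$, and $\hat\ell_A<0$ only if $p_A\ge1/(8T)$.

*Proof.* Note that $\zeta=Y-m_A-p_A(\hat\ell_A-m_A)$.

*Action 1.* Put $v=\beta_1\ell_1$. If $A=1$, then $\beta_1(\hat\ell_1-\ell_1)\le z:=(1-p_1)v/(p_1+v)<1$. Using $e^z\le1/(1-z)$ and $e^{-v}\le1/(1+v)$, the expectation in (a) is at most
$$p_1e^z+(1-p_1)e^{-v}\le\frac{p_1+v}{1+v}+\frac{1-p_1}{1+v}=1 .$$
If $A=1$, we also have $0\le\hat\ell_1\le1/p_1$ and $\zeta=Y\beta_1(1-p_1)/(p_1+\beta_1)$. Thus $\zeta\in[0,1]$ and $p_1\zeta\le\beta_1(1-p_1)$.

*Action $j\ge2$.* Write $x=x_j$, $m=m_j$, $y=x(\ell_j-m)$ and $\phi(y)=y-\ln(1+y)\ge0$. If $A=j$, then $\zeta=\phi(y)/x$.

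If $x>8$, then $y\in[0,x]$. So $A=j$ gives $\zeta\le1\le x/8$ and $0\le\hat\ell_j\le1/p_j$.

If $x\le8$, then $1-xm=x/(e^x-1)$. This number lies between $\max\{e^{-x},1-x/2\}$ and $1$. Hence $m\in[0,1/2]$ and $-x\le\ln(1+y)\le x(1-m)$. This gives (c), because here $p_j\ge\beta_j/8\ge1/(8T)$.

Still for $x\le8$, we have $1+x-xm=e^x(1-xm)$. So the convex function $\phi$ takes equal values at the two ends of the interval $[-xm,\,x-xm]$, which contains $y$. Therefore
$$\phi(y)\le\phi(-xm)=\ln(1-m+me^x)-xm\le x^2/8,$$
where the last step is Hoeffding's lemma.

In both cases, $A=j$ gives $\zeta\in[0,1]$ and $p_j\zeta\le\beta_j/8$. Summing over the values of $A$ proves (b). Finally, the expectation in (a) equals $e^{-u}(1+u)\le1$, with $u=\beta_j(\ell_j-m)$. ∎

**Lemma 4.** The quantity $\chi=\langle p,\hat\ell\rangle-\Psi_\lambda(S+\hat\ell)+\Psi_\lambda(S)$ lies in $[0,2]$, and $\mathbb E\chi\le16F(p)/\lambda$.

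*Proof.* Let $r$ be any real number and put $y_k=\hat\ell_k-r$. The optimality condition for $p$ gives
$$\chi=\max_q\sum_k\Big[(p_k-q_k)y_k-\frac{\lambda(\sqrt{q_k}-\sqrt{p_k})^2}{2\sqrt{p_k}}\Big],$$
where $q$ ranges over probability vectors. Taking $q=p$ shows that $\chi\ge0$.

If $y_k\ge0$, the $k$th summand is at most $p_ky_k$. If $y_k\ge-\lambda/(4\sqrt{p_k})$, then with $u=\sqrt{q_k}-\sqrt{p_k}$ it is at most
$$-2y_k\sqrt{p_k}\,u-\frac{\lambda u^2}{4\sqrt{p_k}}\le\frac{4p_k^{3/2}y_k^2}\lambda .\tag{7}$$

*Case 1: $A=1$ and $p_1\ge1/2$.* Take $r=\hat\ell_1\in[0,2]$. Then $y_1=0$ and $|y_k|\le2$ for all $k$. By (7),
$$\chi\le\frac{16}\lambda\sum_{k\ge2}p_k^{3/2}\le\min\{2,\ 8Q(p)/\lambda\}.$$

*Case 2: all other outcomes.* Take $r=0$. For $k\ne A$ we have $y_k=m_k$, and these summands total at most $\min\{1,Q(p)\}/\lambda$.

If $y_A\ge0$, the summand of $A$ is at most $p_Ay_A\le1$. If $y_A<0$, Lemma 3(c) gives $4/(\lambda\sqrt{p_A})\le4\sqrt8/12<1$, so (7) applies. Either way, this summand is at most $\min\{1,\ 4/(\lambda\sqrt{p_A})\}$.

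Thus $\chi\le2$ always. When $p_1<1/2$ we have $\sqrt{p_1}\le Q(p)$. Consequently,
$$\mathbb E\chi\le\frac{8Q(p)}\lambda+\frac4\lambda\Big(Q(p)+\sqrt{p_1}\,\mathbf 1\{p_1<\tfrac12\}\Big)\le\frac{16Q(p)}\lambda .$$
Now apply (6). ∎

We can now state the counterpart of [1, Thm. 5]. It holds for all actions at once, and no parameter depends on which action is best in hindsight.

**Theorem 2.** Let $\delta_1,\dots,\delta_K\in(0,1)$, and define
$$P_i=8\sqrt T\Big(\pi_i^{-1/2}+\sum_k\sqrt{\pi_k}-2\cdot\mathbf 1\{i=1\}\Big).$$
In every adaptive environment, with probability at least $1-4\delta_1-\sum_{j\ge2}\delta_j$, Algorithm 1 satisfies, for all $i$ and all $\tau\le T$,
$$R_i(\tau)\le P_i+\frac{1+\beta_1}8\,T\sum_{j\ge2}\beta_j+3T\beta_1\mathbf 1\{i\ge2\}+\frac{\ln(1/\delta_i)}{\beta_i}+\frac{4\ln(1/\delta_1)}{\beta_1}+4.\tag{8}$$

*Proof.* Put $\nu^t=m^t_{A^t}-\langle p^t,m^t\rangle$. By the definitions of $\zeta$ and $\chi$,
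$$Y^t=\Psi_{\lambda_t}(S^t+\hat\ell^t)-\Psi_{\lambda_t}(S^t)+\chi^t+\zeta^t+\nu^t .$$
For $t\ge2$, using $p^t$ as a candidate in the minimum on the right gives
$$\Psi_{\lambda_t}(S^t)\ge\Psi_{\lambda_{t-1}}(S^{t-1}+\hat\ell^{t-1})+G^t,\qquad G^t=3\beta_1(1-p^t_1)+\frac{4F(p^t)}{\sqrt T}.$$
In the first round, $\chi^1+\zeta^1+\nu^1\le4$. Telescoping therefore yields
$$\sum_{t\le\tau}Y^t\le\Psi_{\lambda_\tau}(S^\tau+\hat\ell^\tau)-\Psi_{\lambda_1}(S^1)+4+\sum_{t=2}^\tau(\chi^t+\zeta^t+\nu^t-G^t).\tag{9}$$

Let $L_1=\ln(1/\delta_1)$. Apply (3) to $\chi^t/2$ with $\epsilon=1$, and to $\zeta^t$ and $m^t_{A^t}$ with $\epsilon=\beta_1$. Use Lemmas 3 and 4, together with $\langle p^t,m^t\rangle\le1-p^t_1$. With probability at least $1-3\delta_1$, the following hold for all $\tau$, with sums over $2\le t\le\tau$:
$$\begin{aligned}
\sum\chi^t&\le\sum\frac{32F(p^t)}{12\sqrt T}+2L_1,\\
\sum\zeta^t&\le2\beta_1\sum(1-p^t_1)+\frac{1+\beta_1}8\,T\sum_{j\ge2}\beta_j+\frac{L_1}{\beta_1},\\
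\sum\nu^t&\le\beta_1\sum(1-p^t_1)+\frac{L_1}{\beta_1}.
\end{aligned}$$
The terms that depend on $p^t$ total at most $\sum G^t$. So the last sum in (9) is at most $\frac{1+\beta_1}8T\sum_{j\ge2}\beta_j+4L_1/\beta_1$.

Next, use the point mass on $i$ as a candidate in $\Psi$. Since $F\ge0$,
$$\Psi_{\lambda_\tau}(S^\tau+\hat\ell^\tau)\le S^1_i+\sum_{t\le\tau}\hat\ell^t_i+3T\beta_1\mathbf 1\{i\ge2\}.$$
By Lemma 3(a) and Ville's inequality, with probability at least $1-\delta_i$,
$$\sum_{t\le\tau}\hat\ell^t_i\le\sum_{t\le\tau}\ell^t_i+\frac{\ln(1/\delta_i)}{\beta_i}\quad\text{for all }\tau .$$

Finally, $S^1_i=8\sqrt{T/\pi_i}-16\sqrt T\,\mathbf 1\{i=1\}$ and $\Psi_{\lambda_1}(S^1)=-8\sqrt T\sum_k\sqrt{\pi_k}$. Hence $S^1_i-\Psi_{\lambda_1}(S^1)=P_i$. Since $R_i(\tau)=\sum_{t\le\tau}(Y^t-\ell^t_i)$, a union bound proves (8). ∎

This bound matches the limits of Section III.

**Theorem 3.**

(a) Let $B_1=\min_iB_i$. If $B_1\ge\Phi(B)$, then $40B$ is attainable. Conversely, if $B$ is attainable, then $B'=10^{10}B$ satisfies $B_1'\ge\Phi(B')$.

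(b) Consider a sequence of instances $(K,T,\delta,B_2,\dots,B_K)$ along which
$$\max_jw_j\to0,\qquad \Phi=o\big(\min_{j\ge2}B_j\big),\qquad \max_{j\ge2}B_j=o(T).$$
Then the infimum of the values $B_1$ for which $B$ is attainable equals $(\frac18+o(1))\,\Phi$.

*Proof.* For both upper bounds we run Algorithm 1 on $\{1\}\cup J$, where $J=\{j\ge2:B_j<T\}$. The bounds for the remaining actions hold trivially. If $J$ is empty, we always play action 1.

Take $\delta_1=\delta/8$ and $\delta_j=\delta w_j/2$, so that (8) fails with probability at most $\delta$. With $L=\ln(1/\delta)\ge\ln4$, we have $\ln(1/\delta_1)\le\frac52L$ and $\ln(1/\delta_j)\le\frac32h_j$.

Given $D_1=0$ and numbers $D_j>0$, let $\pi$ attain $\Psi_{\lambda_1}(D)$. Then $D$ and $S^1$ differ by a constant vector, so $P_i=D_i-\Psi_{\lambda_1}(D)$. By (6),
$$P_1\le\sum_{j\in J}\max_{q\ge0}\big(24\sqrt{Tq}-D_jq\big)=144\,T\sum_{j\in J}\frac1{D_j},\qquad P_j=D_j+P_1.\tag{10}$$

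*Part (a).* The converse is Theorem 1. For the direct statement, the assumption $B_1\ge\Phi(B)$ gives $\sigma\le B_1/L$ and $B_1\ge TL/B_j\ge L$ for all $j\in J$. Choose
$$D_j=12B_j,\qquad\beta_j=h_j/B_j,\qquad\beta_1=L/B_1 .$$
These parameters are admissible. They satisfy $T\sum_{j\in J}\beta_j=\Phi(B)\le B_1$ and $T\beta_1\le B_j$. Also $P_1\le12\sigma\le9B_1$ and $4\le3B_1$. Thus (8) gives
$$R_1\le\big(9+\tfrac14+\tfrac52+10+3\big)B_1\le25B_1,\qquad R_j\le\big(21+\tfrac14+3+\tfrac32+10+3\big)B_j\le40B_j .$$

*Part (b), upper bound.* Let $\omega=\max_jw_j$. Then $h\ge\ln(1/\omega)\to\infty$, so $\sigma=o(\Phi)$ and $\Phi\to\infty$. Fix $0<\epsilon\le1/4$ and choose
$$D_j=\epsilon B_j,\qquad\beta_j=\frac{\ln(1/\delta_j)}{(1-2\epsilon)B_j},\qquad\beta_1=\frac1{\sigma\sqrt\omega}.$$
We have $T\beta_1=w_jB_j/\sqrt\omega\le\sqrt\omega\,B_j$, and in particular $\beta_1\to0$. Moreover $\ln(1/\delta_1)/\beta_1\le\frac52\sqrt\omega\,\Phi$, and $P_1=o(\Phi)$ by (10). So (8) gives, uniformly in $j$,
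$$R_1\le\frac{1+o(1)}{8(1-2\epsilon)}\,\Phi,\qquad R_j\le\epsilon B_j+(1-2\epsilon)B_j+o(B_j).$$
The second bound is eventually at most $B_j$.

*Part (b), lower bound.* Let $B$ be attainable. We may assume $B_1\le\Phi$. Apply Lemma 2 with $C=8(1+4\epsilon)$. Then $\theta_j\to0$ and $\Delta_jT=(1+4\epsilon+o(1))B_j$, uniformly in $j$.

The first condition in (4) eventually holds because $\sum_jT/B_j^2\le\sigma/\min_jB_j\to0$. The other two hold because $B_1+cU=o(B_j)$ and $(1-3\epsilon/2)(1+4\epsilon)\ge1+\epsilon$. Since $h\to\infty$,
$$B_1\ge\frac{1-\epsilon-o(1)}{8(1+4\epsilon)}\,\Phi .$$
Letting $\epsilon\to0$ in both bounds completes the proof. ∎

**Remark 1.** The entropy in (2) can be neither dropped nor replaced by $\ln K$. Suppose the mediator ranks the actions, and we ask for $B_j=O(\sqrt T\,j\ln^\gamma(j+1))$ uniformly in $K$ and $T$, with $\delta$ and $\gamma\ge0$ fixed. The expected-regret condition of [5] holds whenever $\gamma>1$. By Theorem 3(a), the high-probability guarantee is possible exactly when $\sum_j\ln j/(j\ln^\gamma(j+1))$ converges, that is, when $\gamma>2$.

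We now return to the setting of (1), where the initial distribution is prescribed.

**Corollary 1.** Let $\pi$ put weight $\pi^*\in[1/K,1)$ on the target and spread the rest evenly. Assume that $W:=\sqrt{KT(1-\pi^*)}\ge\max\{K,\ln(8/\delta)\}$. Run Algorithm 1 from $\pi$, with $\beta_1=\ln(8/\delta)/W$ and $\beta_j=W/(KT)$. Then, with probability at least $1-\delta$, for all $\tau\le T$ and $j\ge2$,
$$R_1(\tau)\le24\sqrt{KT(1-\pi^*)},\qquad R_j(\tau)\le15\sqrt{\frac{KT}{1-\pi^*}}\;\ln\frac K\delta .\tag{11}$$

*Proof.* Take $\delta_1=\delta/8$ and $\delta_j=\delta/(2K)$, and put $V=KT/W\ge W\ge2$. We have
$$P_1=8\sqrt T\Big(\frac{(1-\sqrt{\pi^*})^2}{\sqrt{\pi^*}}+\sqrt{(K-1)(1-\pi^*)}\Big)\le16W,\qquad P_j\le16V .$$
By (8), $R_1\le16W+W/4+5W+4\le24W$. Likewise,
$$R_j\le\Big(22.25+\tfrac32\ln\tfrac8\delta+\ln\tfrac{2K}\delta\Big)V\le15V\ln\tfrac K\delta ,$$
where the last step uses $K/\delta\ge8$. ∎

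**Remark 2.** Given the first bound in (11), Theorem 1 shows that the second is optimal up to a constant whenever it is below $T$. When the assumption on $W$ fails, the second bound would exceed $T$ anyway.

The tuning behind (1) already pays a comparable price. If an action $j\ge2$ turns out to be best, the bound of [1, Thm. 5] contains the term $\sqrt{KT/\ln(1/\pi^*)}\,\ln(1/\pi_j)$. For $\pi^*\ge1/2$ and fixed $\delta$, this is at least of the order of our bound on $R_j$.

The corresponding improvement of [1, Thm. 6] follows.

**Theorem 4.** Suppose the payments make each player's target better than each alternative by at least $\kappa>0$, in every state and against every opposing profile. Let player $r$ use the learner of Corollary 1 after signal $s$, with initial target weight $\pi^*_{r,s}$ satisfying its assumptions. Then, with probability at least $1-n|\mathcal S|\delta$,
$$\mathrm{gap}(T)\le\frac{24}\kappa\sqrt{\frac KT}\;\sum_{r=1}^n\sum_{s\in\mathcal S}\sqrt{1-\pi^*_{r,s}} .$$

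*Proof.* Given the past and the signal, a player's draw is independent of the state and of the other players' draws. Each learner therefore faces an adaptive environment for at most $T$ rounds, and Corollary 1 applies to it.

Each deviation adds at least $\kappa$ to that learner's $R_1$, and every other round adds 0. So the learner deviates at most $24\sqrt{KT(1-\pi^*_{r,s})}/\kappa$ times. Sum over the learners, take a union bound, and divide by $T$. ∎

In the investment game of [1], a payment $M>-(z+y_B)$ for investing gives the margin $M+z+y_B$ before rescaling. When $y_B\ge-(\psi y_G+z/2)/(1-\psi)$, the Stackelberg phase prescribes investment after every signal [1, Thm. 4].

Leave probability $T^{-\alpha}$ on the other action, where $0<\alpha<1$, and keep $\delta$ fixed. Theorem 4 then gives
$$\mathrm{gap}(T)=O\big(\kappa^{-1}T^{-(1+\alpha)/2}\big).$$
Against arbitrary opponents, each player still has regret $O(T^{(1+\alpha)/2})=o(T)$ with probability $1-\delta$ per signal. The bound derived from (1) remains of order $\kappa^{-1}T^{-1/2}$ for every start.

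In the other Stackelberg case of [1], one signal starts from $\pi^*=1/2$. There our rate is also $T^{-1/2}$, but without the factor $\sqrt{\ln(K/\delta)}$.

## V. Conclusion

We have characterized the high-probability regret guarantees available to a warm-started bandit player. The characterization holds up to absolute constants in general, and with the exact leading constant for a strongly favored target among many actions. It shows that a constant-factor gain, as in [1], is all that is possible if the worst-case regret must keep its minimax order. It also gives the largest possible gain for every larger allowance.

Our optimality statements concern regret in arbitrary adaptive environments. We do not claim that Theorem 4 gives the smallest directness gap in a fixed game, where a learner may also exploit stationarity as in [14]. The exact constant for a fixed number of actions is not determined here.
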